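# Nearly Exact Gaussian Estimates of Bounded Crop Yields and Their Cube-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Area-based crop insurance needs a yield estimate for each of many zones, and standard tools for pooling and comparing such estimates assume that they are normal with known variances. Prediction-powered estimates, which combine crop cuts with field photos, are only asymptotically normal, while yields are skewed and often exactly zero. We show that normality can be enforced, and we determine its cost.

Suppose that $n$ crop cuts and at least $n$ further photos are sampled independently, that yields and predictions are bounded, and that the predictor is trained on separate data. For $\varepsilon\le1/10$, we give a randomized estimator that is exactly normal with a reported variance, at most $(1-9\varepsilon)^{-1}$ times the usual one, except with probability $2e^{-\varepsilon^3\nu/64}$. Here $\nu$ is $n$ times a ratio of variance to squared range.

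Suppose further that bounds on the variance and range are known and that the model contains a skewed additive distribution. For small $\varepsilon$ and large $\varepsilon^3\nu$, the minimax total variation distance from normality at variance inflation $1+\varepsilon$ is then $\exp\{-\Theta(\varepsilon^3\nu\log(1/\varepsilon))\}$. In this setting, as $\nu\to\infty$, $J$ zones can be made jointly Gaussian at vanishing cost if and only if $\log J=o(\nu)$, however their data are pooled.

## 1 Introduction

An area-based insurance contract pays farmers according to the estimated average yield of their zone. The distribution of the estimation error therefore determines how often a contract pays by mistake, how often it fails to pay, and what it should cost.

Li et al. (2025) showed how to reduce this error by supplementing crop cuts with field photos through prediction-powered inference (PPI). They prove that their estimator is asymptotically normal as the number of fields in a zone grows. Their data, however, have many zones and few fields per zone, and the yields are skewed with an atom at zero. Even after a bootstrap correction, their nominal 95% intervals for maize cover between 91.6% and 93.1% of the time.

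Coverage is only one use of normality. Pricing a nonlinear payout requires the whole sampling distribution, and shrinking, ranking or screening zones requires the joint distribution of all the estimates. These tasks are well understood in the Gaussian model

$$
\tilde\theta_j=\theta_j+s_jG_j,\qquad j=1,\dots,J,\tag{1}
$$

where the $s_j$ are known and the $G_j$ are independent standard normal variables. For skewed data, the central limit theorem justifies (1) only up to an error of order $n^{-1/2}$ per zone, and these errors accumulate across zones.

We ask whether an estimator can be designed to satisfy (1), and how much precision this sacrifices. For bounded yields and a bounded predictor trained on separate data, we make (1) hold with high probability while inflating the variance by a fraction of order $(\log J/n)^{1/3}$. The constant depends only on the ratio of range to standard deviation. No smoothness is needed, and the predictor can be inaccurate. We also prove that skewness forces the cube root, and we find the exact order of the cost, including its logarithmic factor, when the variance and range bounds are known and $J$ is large.

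Section 2 gives the sampling model and Section 3 reviews PPI and earlier work. Section 4 constructs the estimator, Section 5 determines the optimal cost, and Section 6 concludes. Proofs are in the appendices.

## 2 Data

Consider first one zone. A field has a yield $Y$ and features $X$, which comprise its photo and coordinates. We observe $(X,Y)$ for $n$ labeled fields and $X$ for $N\ge n$ unlabeled fields. All fields are independent draws from an unknown distribution $P$. The target is $\theta=\mathbb E[Y]$.

A control function $f$ maps features to a prediction. Any algorithm may produce it, provided that the training data are independent of these $n+N$ fields. Earlier seasons or a holdout sample pooled across zones would both qualify. We condition on the training data throughout.

Write $U=Y-f(X)$ and $F=f(X)$. We assume that each takes values in some interval of length $R$.

## 3 Prediction-powered inference

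The PPI estimator of Angelopoulos et al. (2023a) and its variance are

$$
\hat\theta_{\rm PPI}=\frac1n\sum_{i=1}^nU_i+\frac1N\sum_{i=n+1}^{n+N}F_i,
\qquad
V=\frac{\operatorname{Var}U}{n}+\frac{\operatorname{Var}F}{N}.
$$

We absorb the tuning coefficient of PPI++ (Angelopoulos et al. 2023b) into $f$. If $n/N$ converges and $f$ converges in mean square to the tuned control function of Li et al. (2025), then $nV$ converges to the asymptotic variance in their Theorem 1. We assume $V>0$ and put

$$
\nu=n^2V/R^2\le n/2.
$$

For example, if $f=0$ and $Y/R$ is Bernoulli$(p)$, then $\nu=np(1-p)$. Under heavy zero inflation, this is roughly the expected number of nonzero crop cuts.

Li et al. correct for skewness with the BCa bootstrap, which Efron (1987) derived by positing a transformation to normality. Its second-order accuracy rests on a smoothness condition (Hall 1988), and it can undercover in small samples (Owen 2025). For bounded means there are now intervals that are valid at every sample size and have the normal-theory width asymptotically (Martinez-Taboada and Ramdas 2026; Ming et al. 2026). These control the chance of excluding the true mean, but do not supply the sampling distribution in (1).

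Such a distribution is the starting point of area-level small area estimation (Fay and Herriot 1979) and much of empirical Bayes theory. Kawano, Li and Parker (2026) and Ling et al. (2026) bring these methods to PPI, and Emmenegger, Stahler and Podimata (2026) study how PPI can share information across tasks.

Producing (1) from the data is a comparison of experiments in the sense of Le Cam (1964). Classical Gaussian approximations of experiments use a transformed mean or a parameter-dependent variance (Nussbaum 1996; Carter 2002). The closest earlier construction is that of Lou, Bresler and Pananjady (2024), who convert specific location families into other models by approximating a signed kernel with a Markov kernel. We follow that strategy, but our kernel must work for an unknown distribution and lose almost no information.

## 4 Normalizing the estimator

Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $\varphi=\varphi_1$. For a finite list of real numbers $a=(a_i)$, define

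$$
K_a(x)=\prod_i\Big(1-a_i\frac{d}{dx}\Big)\varphi(x)=\varphi(x)\sum_{k\ge0}e_k(a)H_k(x).\tag{2}
$$

Here $e_k$ is the elementary symmetric polynomial and $H_k$ is the probabilists' Hermite polynomial. The function $K_a$ integrates to one, but it can be negative.

If the $a_i$ form a Poisson process, the expectation of $K_a$ is exactly a normal density with mean $\mathbb E\sum_i a_i$. This is the Poisson estimator of an exponential (Wagner 1987; Beskos et al. 2006), applied to the shift operator. We show that the negative part of $K_a$ is exponentially small when the $a_i$ are small and $\sum_i a_i^2$ is slightly below one. Algorithm 1 arranges this by choosing the scale on a pilot sample, in the spirit of Stein (1945).

**Algorithm 1: `PPNormal`**

**Require:** labeled fields, unlabeled fields, control function $f$, and $\varepsilon\in(0,1/10]$.

1. Set aside a pilot of $\lceil\varepsilon n\rceil$ labeled and $\lceil\varepsilon N\rceil$ unlabeled fields.
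2. Compute the mean $\bar U$ and variance $\hat\sigma_U^2$ of $U$ on the labeled pilot. Compute $\bar F$ and $\hat\sigma_F^2$ on the unlabeled pilot. Both variances divide by the number of observations.
3. Set $s^2\leftarrow(\hat\sigma_U^2/n+\hat\sigma_F^2/N)/(1-8\varepsilon)$.
4. Draw independent Poisson counts $n_1,N_1$ with means $n'=(1-3\varepsilon)n$ and $N'=(1-3\varepsilon)N$.
5. If $s=0$, or either count exceeds the number of remaining fields of its type, return $(\bar U+\bar F,s)$.
6. Let $a$ list $(U-\bar U)/(n's)$ for the next $n_1$ labeled fields and $(F-\bar F)/(N's)$ for the next $N_1$ unlabeled fields.
7. Draw $Z$ from the density $Q_a$ proportional to $\max(K_a,0)$.
8. **Return** $\tilde\theta=\bar U+\bar F+sZ$ and $s$.

The algorithm does not use $R$ or $V$. Some randomization is unavoidable, since a deterministic function of discrete data has total variation distance one from every normal law.

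**Theorem 1.** *In the setting of Section 2 with $V>0$, let $(\tilde\theta,s)$ be the output of Algorithm 1. On an enlarged probability space there is a standard normal variable $G$, independent of the pilot and hence of $s$, such that*

$$
\Pr\Big(\tilde\theta=\theta+sG\ \text{ and }\ s^2\le\frac{V}{1-9\varepsilon}\Big)\ge1-2\exp\Big(-\frac{\varepsilon^3\nu}{64}\Big).
$$

The bound on $s^2$ is the variance PPI would have after discarding a fraction $9\varepsilon$ of the fields. In exchange, the interval $\tilde\theta\pm z_{1-\alpha/2}s$ has exponentially small coverage error at every level. The expected value of any payout function with values in $[0,1]$ equals its Gaussian value to the same accuracy.

Now run the algorithm in $J$ independently sampled zones, each with $\nu_j\ge\nu$. Their control functions may share training data. By a union bound, (1) holds in all zones at once except with probability $2Je^{-\varepsilon^3\nu/64}$, with the $G_j$ independent of each other and of all the $s_j$. The choice

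$$
\varepsilon=\big(128\log(2J)/\nu\big)^{1/3},
$$

when it is at most $1/10$, makes this probability at most $1/(2J)$. Every probability statement about a procedure in the Gaussian model (1) then holds for the actual yields up to that error, however discontinuous or adaptive the procedure is.

## 5 The cost of normality

Fix $f$, $R$ and a variance bound $0<V_0\le R^2/(2n)$. In this section $\nu=n^2V_0/R^2$. Let $\mathcal P$ contain all distributions that satisfy the range condition and have $V\le V_0$. Define

$$
\eta_J(\varepsilon)=\inf_{\tilde\theta}\ \sup_{P_1,\dots,P_J\in\mathcal P}
d_{\rm TV}\Big(\operatorname{Law}(\tilde\theta_1,\dots,\tilde\theta_J),\ \bigotimes_{j=1}^J\mathcal N\big(\theta_j,(1+\varepsilon)V_0\big)\Big).
$$

The infimum is over all randomized estimators, which may pool the data of all zones. We use the convention $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Adding Gaussian noise shows that $\eta_J$ is nonincreasing in $\varepsilon$.

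The lower bounds require one skewed distribution in the class.

**Assumption 1.** The class $\mathcal P$ contains a distribution $P_0$ with $V=V_0$ under which $Y=\mu(X)+\xi$, with $\xi$ independent of $X$ and $f=N\mu/(n+N)$. Under $P_0$, the skewness $\gamma$ of $\hat\theta_{\rm PPI}$ satisfies $|\gamma|\ge\kappa/\sqrt\nu$ for some $\kappa>0$.

This $f$ is the efficient control function for $P_0$. The Bernoulli example of Section 3 satisfies the assumption with $\mu=0$ and $\kappa=1/2$ for every $0<p\le1/4$. In that example, the results below are thus uniform in the degree of zero inflation.

**Theorem 2.** *Let $\mathcal E=\varepsilon^3\nu\log(1/\varepsilon)$.*

*(a) There are absolute constants $c,C>0$ such that $\eta_1(\varepsilon)\le e^{-c\mathcal E}$ whenever $\varepsilon\le c$ and $\varepsilon^3\nu\ge C$.*

*(b) Under Assumption 1, there are $c,C>0$ depending only on $\kappa$ such that $\eta_1(\varepsilon)\ge e^{-C\mathcal E}$ whenever $\varepsilon\le c$ and $\varepsilon^3\nu\ge1$.*

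For skewed yields, then, accuracy beyond every power of $\nu$ is possible exactly when $\varepsilon\gg\nu^{-1/3}$. When $\nu$ is proportional to $n$, the threshold corresponds to giving up on the order of $n^{2/3}$ crop cuts.

Part (b) also constrains estimators that report their own variance. If $s^2\le(1+\varepsilon)V_0$, one can add independent noise of variance $(1+\varepsilon)V_0-s^2$. So the exponent in Theorem 1 cannot be improved by more than a factor of order $\log(1/\varepsilon)$.

For many zones, define the cost of normality as $\varepsilon_J=\inf\{\varepsilon>0:\eta_J(\varepsilon)\le1/2\}$.

**Theorem 3.** *Under Assumption 1, the following hold with constants depending only on $\kappa$. If $\varepsilon\le c$ and $\varepsilon^3\nu\ge C$, then*

$$
1-3\exp\big(-Je^{-C\mathcal E}\big)\le\eta_J(\varepsilon)\le Je^{-c\mathcal E}.\tag{3}
$$

*If $J\ge2$ and $C'\log\nu\le\log J\le c'\nu$, then*

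$$
\varepsilon_J\asymp\left(\frac{\log J}{\nu\log(\nu/\log J)}\right)^{1/3}.\tag{4}
$$

*Along any sequence with $\nu\to\infty$ and $\kappa$ fixed, $\varepsilon_J\to0$ if and only if $\log J=o(\nu)$.*

The upper bound treats the zones separately, while the lower bound allows arbitrary pooling. Pooling can improve the control function, but it cannot lower the order of the worst-case cost of normality.

## 6 Summary and discussion

For bounded yields, the Gaussian model for zone estimates can be made to hold by construction, up to an exponentially small probability. Skewness makes the cost a cube root, and the cost vanishes for any subexponential number of zones.

These results establish rates. The constants have not been optimized, and Theorem 1 is uninformative for zones with a few dozen fields. We have not evaluated the algorithm on field data. We also require separate training data, whereas Li et al. (2025) reuse the labels.

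Two theoretical gaps remain. We do not know whether the extra logarithmic factor in Theorem 2(a) is attainable when the variance must be learned, and (4) does not cover $\log J<C'\log\nu$.

## Appendix A: Discussion and proof of Theorem 1

Lemma 1 shows that the signed kernel has the right mean and controls its size on rare events. Lemma 2 shows that it is otherwise almost nonnegative. Both use the transform

$$
\int e^{zx}K_a(x)\,dx=e^{z^2/2}\prod_i(1+a_iz),\qquad z\in\mathbb C.\tag{5}
$$

**Lemma 1.** *Let $(a_i)$ be a Poisson process with a finite, compactly supported intensity. Put $m_1=\mathbb E\sum a_i$ and suppose $m_2=\mathbb E\sum a_i^2<1$. Then $\mathbb EK_a=\varphi(\cdot-m_1)$. Moreover, for any event $B$ and any random probability density $Q$,*

$$
\mathbb E\big[\|Q-K_a\|_1\mathbf 1_B\big]\le2\sqrt{\Pr(B)/(1-m_2)}.\tag{6}
$$

*Proof.* The factorial moment formula gives $\mathbb Ee_k(a)=m_1^k/k!$. The first claim follows from (2) and the Hermite generating function. The interchange of sum and expectation is valid because $\|H_k\varphi\|_1\le\sqrt{k!}$.

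Write $A(z)=e^{-m_1z}\prod_i(1+a_iz)=\sum_kA_kz^k$. By (5), $K_a(\cdot+m_1)/\varphi=\sum_kA_kH_k$ in $L^2(\varphi)$. The exponential formula for Poisson processes gives $\mathbb E[A(z)A(w)]=e^{m_2zw}$, so $\mathbb EA_k^2=m_2^k/k!$. By Cauchy–Schwarz,

$$
\mathbb E\|K_a\|_1^2\le\mathbb E\int\frac{K_a(x+m_1)^2}{\varphi(x)}\,dx=\sum_kk!\,\mathbb EA_k^2=\frac1{1-m_2}.
$$

Since $\|Q\|_1=1\le\|K_a\|_1$, another application of Cauchy–Schwarz gives (6). ∎

**Lemma 2.** *Suppose $0<\varepsilon\le1/10$, $\sum a_i^2\le1-\varepsilon$, $\max|a_i|\le\bar a$ and $L:=\varepsilon^3/\bar a^2\ge27$. Then $\|Q_a-K_a\|_1\le2e^{-L/64}$.*

*Proof.* For real $|u|\le u_0:=\varepsilon/(4\bar a)$, set

$$
\Lambda(u)=\frac{u^2}2+\sum_i\log(1+a_iu),\qquad b_i=\frac{a_i}{1+a_iu},\qquad b=\max_i|b_i|.
$$

Since $b_i^2\le a_i^2/(1-\varepsilon/2)$, we have

$$
\Lambda'(u)=u+\sum b_i,\qquad g:=\Lambda''(u)=1-\sum b_i^2\in[\varepsilon/2,1],\qquad b^2\le\tfrac{20}{19}\bar a^2.
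$$

Inverting (5) along the line $\operatorname{Re}z=u$ gives

$$
K_a(x)=\frac{e^{\Lambda(u)-ux}}{2\pi}\int e^{it(u-x)-t^2/2}\prod_j(1+ib_jt)\,dt.
$$

The modulus $\rho(t)$ of the integrand is at most $e^{-gt^2/2}$. Hence, for every $x$,

$$
|K_a(x)|\le\frac{e^{\Lambda(u)-ux}}{\sqrt{2\pi g}}.\tag{7}
$$

At $x=\Lambda'(u)$, the phase of the integrand is $\sum_j(\arctan(b_jt)-b_jt)$, whose absolute value is at most $b|t|^3/3$. Also, $\log(1+y)\ge y-y^2/2$ for $y\ge0$ gives $\rho(t)\ge e^{-gt^2/2}(1-b^2t^4/4)$. Using $\cos y\ge1-y^2/2$, the real part of the integrand is therefore at least

$$
e^{-gt^2/2}\big(1-b^2t^4/4-b^2t^6/18\big).
$$

After integration, the relative loss from the last two terms is

$$
\frac{3b^2}{4g^2}+\frac{5b^2}{6g^3}\le\frac{40}{3L}\le\frac12.
$$

Thus

$$
K_a(x)\ge\frac{e^{\Lambda(u)-ux}}{2\sqrt{2\pi g}}\qquad\text{at }x=\Lambda'(u).\tag{8}
$$

In particular, $K_a$ is positive on $[\Lambda'(-u_0),\Lambda'(u_0)]$. For the right tail, note that

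$$
\Lambda(u_0)-u_0\Lambda'(u_0)=-\int_0^{u_0}u\Lambda''(u)\,du\le-\frac{\varepsilon u_0^2}4=-\frac L{64}.
$$

By (7) with $u=u_0$, the integral of $|K_a|$ beyond $\Lambda'(u_0)$ is at most $4(\pi L)^{-1/2}e^{-L/64}\le\frac12e^{-L/64}$. The left tail has the same bound. Finally, $\|Q_a-K_a\|_1$ is twice the mass of the negative part of $K_a$. ∎

**Proof of Theorem 1.** Put $L=\varepsilon^3\nu$. The claim is trivial for $L\le44$, so assume $L>44$. This implies $\varepsilon n\ge1$.

*The pilot.* Let

$$
\hat V=\frac{\hat\sigma_U^2}n+\frac{\hat\sigma_F^2}N,\qquad
\Delta=\frac{(\bar U-\mathbb EU)^2}n+\frac{(\bar F-\mathbb EF)^2}N.
$$

The variable $\hat V+\Delta$ has mean $V$ and is a sum of independent terms in $[0,R^2/(\varepsilon n^2)]$. The multiplicative Chernoff bound and Hoeffding's inequality give, respectively,

$$
\Pr(|\hat V+\Delta-V|>\varepsilon V)\le2e^{-L/3},\qquad
\Pr(\Delta>\varepsilon V)\le4e^{-\varepsilon^2\nu}.\tag{9}
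$$

Condition on a pilot outside both events. Then $(1-2\varepsilon)V\le\hat V\le(1+\varepsilon)V$, so $0<s^2\le V/(1-9\varepsilon)$.

*The Poisson counts.* At least a fraction $1-2\varepsilon$ of each sample remains after the pilot. By the Poisson Bernstein inequality, the chance that either count is too large is at most $2e^{-\varepsilon^2n/2}\le2e^{-\varepsilon^2\nu}$. At this cost, we may analyze the algorithm with an unlimited supply of fields.

The list $a$ is then a Poisson process with

$$
m_1=\frac{\theta-\bar U-\bar F}{s},\qquad
m_2=\frac{V+\Delta}{(1-3\varepsilon)s^2}\le\frac{(1+\varepsilon)(1-8\varepsilon)}{(1-3\varepsilon)(1-2\varepsilon)}\le1-2\varepsilon.
$$

Its points satisfy

$$
a_i^2\le\frac{1-8\varepsilon}{(1-3\varepsilon)^2(1-2\varepsilon)\nu}\le\frac1\nu.
$$

Bernstein's inequality for compound Poisson sums gives

$$
\Pr\Big(\sum a_i^2>m_2+\varepsilon\Big)\le\exp\Big(-\frac{\varepsilon^2\nu}{2(m_2+\varepsilon/3)}\Big)\le e^{-\varepsilon^2\nu/2}.\tag{10}
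$$

*The final draw.* Apply (6) on the event in (10) and Lemma 2 on its complement. Conditionally on the pilot,

$$
d_{\rm TV}\big(\operatorname{Law}(Z),\mathcal N(m_1,1)\big)\le\tfrac12\mathbb E\|Q_a-K_a\|_1
\le e^{-L/64}+\frac{e^{-L/(4\varepsilon)}}{\sqrt{2\varepsilon}}\le e^{-L/64}+e^{-2L}.
$$

Choose $G$ by a conditional maximal coupling of $Z-m_1$ with $\mathcal N(0,1)$. For the excluded pilots, draw $G$ independently. Its conditional law is always standard normal, so it is independent of the pilot. When $Z-m_1=G$, we have $\tilde\theta=\theta+sG$. The total failure probability is at most

$$
e^{-L/64}+e^{-2L}+2e^{-L/3}+6e^{-L/\varepsilon}\le2e^{-L/64}.\qquad∎
$$

## Appendix B: Discussion and proof of Theorem 2

### B.1 Upper bound

We gain the logarithm by repairing the kernel without changing its low moments. Gaussian smoothing then hides the repair, a principle familiar from mixture estimation (Wu and Yang 2020). Adding external noise for this purpose would cost too much variance. Instead, the smoothing comes from a small share of the data, normalized to much higher accuracy.

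**Lemma 3.** *In Lemma 2, suppose that $\sum a_i^2=1-\varepsilon$ and that $L$ exceeds a sufficiently large absolute constant. Let $d=\lfloor L/1152\rfloor$. There is a probability density $Q_a^*$, depending measurably on $a$, such that for every $v>0$,*

$$
\|(Q_a^*-K_a)*\varphi_v\|_1\le(100\varepsilon/v)^{d/2}.
$$

*Proof.* Now $\varepsilon/2\le\Lambda''\le3\varepsilon/2$ on $[-u_0,u_0]$. Put $r=\sqrt L/8=\sqrt\varepsilon\,u_0/2$ and

$$
k(y)=\sqrt\varepsilon\,K_a\big(\Lambda'(0)+\sqrt\varepsilon\,y\big).
$$

For $|y|\le r$, the argument $x$ of $K_a$ equals $\Lambda'(u)$ for some $|u|\le u_0$. There, $\Lambda(u)-ux\ge\varepsilon u^2/4-u\sqrt\varepsilon\,y\ge-y^2$. Thus (8), and (7) with $u=\pm u_0/3$, give

$$
k(y)\ge e^{-y^2}/7\quad(|y|\le r),\qquad
|k(y)|\le e^{r^2/3-2r|y|/3}\le e^{-r|y|/3}\quad(|y|\ge r).
$$

Let $\mathsf P_l$ be the Legendre polynomials, and define

$$
w(t)=\mathbf 1_{\{|t|\le r/4\}}\sum_{l<d}\frac{2(2l+1)}r\,\mathsf P_l(4t/r)\int_{|y|>r}\mathsf P_l(4y/r)k(y)\,dy.
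$$

By orthogonality, $D=w-k\mathbf 1_{\{|y|>r\}}$ has vanishing moments of orders $0,\dots,d-1$.

For $|y|\ge r$ and $l\le d\le r^2/18$,

$$
|\mathsf P_l(4y/r)|\le(8|y|/r)^d\le e^{3d|y|/r}\le e^{r|y|/6}.
$$

Since $|\mathsf P_l|\le1$ on $[-1,1]$, it follows that $|w|\le24d^2r^{-2}e^{-r^2/6}$. For large $r$ this is below $e^{-r^2/16}/7$, so $k+D$ is a probability density. The same bounds give $\int|y|^d|D(y)|\,dy\le r^d$.

Let $Q_a^*$ be $k+D$ on the original scale. Expand the translates of $\varphi_v$ by Taylor's formula in $L^1$. The terms of order below $d$ vanish, and $\|\varphi_v^{(d)}\|_1\le v^{-d/2}\sqrt{d!}$. Therefore

$$
\|(Q_a^*-K_a)*\varphi_v\|_1\le\frac{(\varepsilon r^2/v)^{d/2}}{\sqrt{d!}}\le(100\varepsilon/v)^{d/2},
$$

using $r^2\le36d$ and $d!\ge(d/e)^d$. ∎

**Proof of Theorem 2(a).** Put $\delta=\varepsilon/10$. Form the list $a$ as in Algorithm 1 with parameter $\delta$, but fix $s^2=(1+\varepsilon)V_0$. As in Appendix A, at a cost of $6e^{-\delta^2\nu}$ we may assume that $\Delta\le\delta V_0$ and that fields are unlimited. Condition on the pilot. For small $\delta$, we have $a_i^2\le1/\nu$ and

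$$
m_2\le\frac{1+\delta}{(1-3\delta)(1+10\delta)}\le1-4\delta.
$$

Assign each point independently to part 1 or part 2, with probabilities $\pi_1=1-\sqrt\delta$ and $\pi_2=\sqrt\delta$. The parts are independent Poisson processes. For $l=1,2$, set

$$
v_l=\pi_l(1-4\delta)+2\delta,\qquad
K_l=\prod_{i\in\text{part }l}\Big(1-a_i\frac d{dx}\Big)\varphi_{v_l},\qquad
S_l=\sum_{i\in\text{part }l}a_i^2.
$$

Then $v_1+v_2=1$, $v_1\ge1/2$ and $\sqrt\delta\le v_2\le2\sqrt\delta$. Our lemmas apply to $K_l$ after rescaling by $\sqrt{v_l}$. In particular, $g_l:=\mathbb EK_l=\varphi_{v_l}(\cdot-\pi_lm_1)$, so $g_1*g_2=\varphi(\cdot-m_1)$.

Let $Q_2$ be the normalized positive part of $K_2$. Define $Q_1$ in the same way, except when the relative gap $t=1-S_1/v_1$ lies in $[\delta,\delta^{3/4}]$. In that case, use the density of Lemma 3 with parameter $t$ and $\bar a^2=2/\nu$.

Draw $Z_l$ from $Q_l$ independently and return $\bar U+\bar F+s(Z_1+Z_2)$. Because the parts are independent, the $L^1$ distance between the density of $Z_1+Z_2$ and $g_1*g_2$ is at most

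$$
\mathbb E\|Q_2-K_2\|_1+\mathbb E\|(Q_1-K_1)*g_2\|_1.\tag{11}
$$

We have $\mathbb ES_l\le v_l-2\delta$. By (6) and the argument for (10), the event $S_l>v_l-\delta$ contributes at most $2(2\delta)^{-1/2}e^{-\delta^2\nu/4}$ to the term for part $l$. Outside these events, the following bounds apply.

- For part 2, Lemma 2 with parameter $\delta/v_2$ and $\bar a^2=1/(\nu v_2)$ gives the bound $2e^{-\delta^2\nu/256}$.
- For part 1 with $t>\delta^{3/4}$, Lemma 2 with parameter $\delta^{3/4}$ gives $2e^{-\delta^{9/4}\nu/128}$.
- For part 1 with $\delta\le t\le\delta^{3/4}$, Lemma 3 gives $(100\delta^{1/4})^{d/2}$, where $d\ge\lfloor\delta^3\nu/2304\rfloor$.

For small $\varepsilon$ and large $\varepsilon^3\nu$, the sum of all these errors is at most $\exp\{-c\varepsilon^3\nu\log(1/\varepsilon)\}$. ∎

### B.2 Lower bound

If an estimator were exactly Gaussian, its standardized difference from $\hat\theta_{\rm PPI}$ would have a cumulant generating function beginning with $\varepsilon z^2/2+\gamma z^3/3$. This is not convex at distance $\varepsilon/|\gamma|$ from the origin, in one direction. The obstruction is the one behind the theorem of Marcinkiewicz (1939) on polynomial cumulant generating functions. We make it quantitative by extrapolating from points much closer to the origin.

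**Proof of Theorem 2(b).** Throughout, $\varepsilon$ is sufficiently small in terms of $\kappa$.

*Step 1: a family of distributions.* Let $T=(\hat\theta_{\rm PPI}-\theta(P_0))/\sqrt{V_0}$, and let $\psi$ be its cumulant generating function under $P_0$. Changing all signs if necessary, assume $\gamma>0$.

The variable $T$ has variance one and is a sum of independent centered terms $W$ with $|W|\le\nu^{-1/2}$. Hence $\gamma\le\nu^{-1/2}$. For complex $|z|\le\sqrt\nu/2$, each term satisfies

$$
|\mathbb Ee^{zW}-1|\le0.6|z|^2\operatorname{Var}W\le0.15.
$$

So $\psi$ is analytic on this disc and $|\psi(z)|\le|z|^2$. Define

$$
\Gamma(z)=\psi(-z)+z\psi'(-z)+(1+\varepsilon)z^2/2,\qquad M=e^\Gamma.
$$

Then $\Gamma(0)=\Gamma'(0)=0$. For $|z|\le\sqrt\nu/4$, Cauchy's estimates give

$$
\psi''(-z)=1-\gamma z+O(|z|^2/\nu),\qquad
\Gamma''(z)=\varepsilon+2\gamma z+O(|z|^2/\nu),\tag{12}
$$

with absolute constants. Put $u=\varepsilon/\gamma$ and $\ell=\varepsilon u^2$, so that $1\le\varepsilon^3\nu\le\ell\le\varepsilon^3\nu/\kappa^2$.

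For $0\le z\le2u$, tilt the law of the whole sample by $e^{-zT-\psi(-z)}$. Assumption 1 gives

$$
\hat\theta_{\rm PPI}=\frac1n\sum_{i\le n}\xi_i+\frac1{n+N}\sum_{i\le n+N}\mu(X_i).
$$

The tilt therefore changes labeled and unlabeled features in the same way, and the tilted sample comes from a single field distribution $P_z$. Since $\hat\theta_{\rm PPI}$ is unbiased, $\theta(P_z)=\theta(P_0)+\sqrt{V_0}\,\psi'(-z)$. By (12), $V(P_z)=V_0\psi''(-z)\le V_0$. The ranges are unchanged, so $P_z\in\mathcal P$.

*Step 2: a negative quadratic form.* By (12), $\Gamma''\le-\varepsilon/2$ on $[-3u,-u]$. Also $|\Gamma''|\le42\varepsilon$ on $|z|\le20u$, so $|\Gamma|\le H:=8400\ell$ there. Set

$$
x_1=-u/2,\qquad x_2=-3u/2,\qquad\beta_1=M(-u)^{-1/2},\qquad\beta_2=-M(-3u)^{-1/2}.
$$

Concavity gives $\Gamma(-2u)-\frac12\{\Gamma(-u)+\Gamma(-3u)\}\ge\ell/4$. Hence

$$
\sum_{k,l=1}^2\beta_k\beta_lM(x_k+x_l)\le2-2e^{1/4}<-0.56.\tag{13}
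$$

*Step 3: extrapolation.* Let $d=\lceil2H\rceil+10$ and $h=\sqrt d$. Then $h\le u\le h/\sqrt\varepsilon$. Take nodes $z_i=ih/d$ for $0\le i\le d$, with Lagrange basis polynomials $p_i$ and $\omega(x)=\prod_i(x-z_i)$. For analytic $g$, Hermite's interpolation formula reads

$$
\sum_jp_j(x)g(z_j)=\frac1{2\pi i}\oint_{|\zeta|=10u}\frac{g(\zeta)}{\zeta-x}\Big(1-\frac{\omega(x)}{\omega(\zeta)}\Big)d\zeta.
$$

For $x\in\{x_1,x_2\}$, we have $|\omega(x)/\omega(\zeta)|\le3^{-d-1}$ and $|\zeta-x|\ge8u$. Applying the formula in both variables of $M(z+z')$ gives

$$
\Big|\sum_{i,j}p_i(x_k)p_j(x_l)M(z_i+z_j)-M(x_k+x_l)\Big|\le2e^H3^{-d}.
$$

Let $c_i=\beta_1p_i(x_1)+\beta_2p_i(x_2)$. Since $|\beta_k|\le e^{H/2}$, (13) implies

$$
\sum_{i,j}c_ic_jM(z_i+z_j)\le-0.56+8e^{2H}3^{-d}\le-\tfrac12.\tag{14}
$$

The equally spaced nodes satisfy

$$
\sum_i|p_i(x_k)|\le\Big(\frac{3ud}h\Big)^d\frac{2^d}{d!}\le\Big(\frac{6e}{\sqrt\varepsilon}\Big)^d.
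$$

Consequently $(\sum_i|c_i|)^2\le S:=4e^H(6e/\sqrt\varepsilon)^{2d}$, and $\log S\le C\ell\log(1/\varepsilon)$.

*Step 4: comparison with an estimator.* Let $\tilde\theta$ be any randomized estimator and $Z=(\tilde\theta-\theta(P_0))/\sqrt{V_0}$. Suppose that for every $z$ in the finite set $\mathcal Z=\{z_i+z_j\}\subset[0,2h]$, the law of $Z$ under $P_z$ is within $\eta$ in total variation of the law of

$$
G_z\sim\mathcal N(\psi'(-z),1+\varepsilon).
$$

Clip $Z$ to $[-b,b]$ to obtain $Z_b$, where $b^2=32\{16d+\log(12S)\}$. Define

$$
M_b(z)=\mathbb E_{P_0}e^{z(Z_b-T)}=e^{\psi(-z)}\mathbb E_{P_z}e^{zZ_b}.
$$

This is a true moment generating function, so

$$
\sum_{i,j}c_ic_jM_b(z_i+z_j)=\mathbb E_{P_0}\Big(\sum_ic_ie^{z_i(Z_b-T)}\Big)^2\ge0.\tag{15}
$$

On the other hand, $M(z)=e^{\psi(-z)}\mathbb Ee^{zG_z}$. For $z\in\mathcal Z$, we have $|\psi'(-z)|\le z\le b/2$, and so

$$
\psi(-z)\le4d,\qquad\mathbb Ee^{2zG_z}\le e^{24d},\qquad\Pr(|G_z|>b)\le2e^{-b^2/16}.
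$$

Clipping $G_z$ changes $e^{zG_z}$ by at most $(e^{zG_z}+1)\mathbf 1_{\{|G_z|>b\}}$. The total variation bound and Cauchy–Schwarz now give

$$
|M_b(z)-M(z)|\le\eta e^{4d+2hb}+3e^{16d-b^2/32}=\eta e^{4d+2hb}+\frac1{4S}.
$$

Comparing (14) with (15) yields $\frac12\le S\eta e^{4d+2hb}+\frac14$. Since $2hb\le d+b^2$, it follows that $\eta\ge\exp\{-C\ell\log(1/\varepsilon)\}$. The bound $\ell\le\varepsilon^3\nu/\kappa^2$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

The upper bound in (3) follows by applying Theorem 2(a) independently in each zone.

For the lower bound we use Le Cam's randomization criterion (Le Cam 1964; Torgersen 1991, Chapter 6) in the following form. Consider two experiments with the same finite parameter set, the second having a real observation. Take the infimum, over Markov kernels from the first to the second, of the maximal total variation error. This equals the supremum of the first Bayes risk minus the second, over all priors, finite action sets and losses in $[0,1]$.

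Appendix B.2 used only the finite family indexed by $\mathcal Z$. There are therefore a prior on $\mathcal Z$ and a loss in $[0,1]$ for which the Bayes risk $r_S$ based on one zone's sample and the Bayes risk $r_G$ based on its Gaussian target satisfy

$$
r_S-r_G=:\tau\ge\tfrac12e^{-C\mathcal E}.
$$

Draw the parameters of the $J$ zones independently from this prior. Apply the Gaussian Bayes rule to each coordinate of a vector of estimates. Let $B$ be the event that the average loss is below $r_G+\tau/3$.

If the vector has the target Gaussian law, Hoeffding's inequality gives $\Pr(B)\ge1-e^{-2J\tau^2/9}$.

Suppose instead that the vector is any randomized function of all the samples. Given the samples and the randomization, the zone parameters remain independent. The conditional expected loss in zone $j$ is at least its minimal posterior expected loss $\rho_j$, which depends only on that zone's sample. The $\rho_j$ are independent, lie in $[0,1]$ and have mean $r_S$. Applying Hoeffding's inequality once to the $\rho_j$, and once conditionally to the losses, gives $\Pr(B)\le2e^{-2J\tau^2/9}$.

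For some configuration of zones, the total variation distance is thus at least $1-3e^{-2J\tau^2/9}$. Enlarging $C$ proves (3).

For (4), let $\varepsilon$ be a fixed constant $A$ times its right side. If $c'$ is small enough in terms of $A$, then $\varepsilon\le c$ and

$$
\tfrac14A^3\log J\le\mathcal E\le\tfrac12A^3\log J.
$$

Also $\varepsilon^3\nu\ge A^3C'$, so (3) applies when $C'$ is large enough. A sufficiently large $A$ gives $\eta_J\le1/J\le1/2$. A sufficiently small $A$ gives $\eta_J\ge1-3e^{-\sqrt J}>1/2$. Fix these two values of $A$ and then choose $c'$ and $C'$. Monotonicity of $\eta_J$ proves (4).

Finally, let $\nu\to\infty$. If $\log J=o(\nu)$, then (3) gives $\eta_J(\varepsilon)\to0$ for every small fixed $\varepsilon$, so $\varepsilon_J\to0$. Otherwise $\log J\ge\delta\nu$ along a subsequence for some $\delta>0$. Fix $\varepsilon\le c$ with $C\varepsilon^3\log(1/\varepsilon)\le\delta/2$. Then (3) gives $\eta_J(\varepsilon)\to1$ along that subsequence, so eventually $\varepsilon_J\ge\varepsilon$ there. ∎
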